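\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Hb}{\bar{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newenvironment{proof}[1][Proof]{\par\smallskip\noindent\textbf{#1:} }{\hfill$\square$\par\smallskip}

\begin{document}

\title{Convolutive Independent Component Analysis over Prime Fields: An Entropy Formula for Regular Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent Component Analysis (ICA) over a finite field rests on the entropies of linear combinations of the observations. We study these entropies when both the source and the transformation have memory. The field has prime order, the source is stationary and regular (purely non-deterministic), and the transformation is any causal linear time-invariant filter, possibly with infinitely many taps. We prove that the entropy rate of the output equals the minimum, over all finite impulse response (FIR) filters, of the entropy rate of the FIR output plus a rank term. It follows that infinite memory never improves on FIR filters for square ICA of a regular source. For non-square filters, the formula characterizes those whose output has the largest possible entropy rate on every regular source. We give an explicit one. Its first rows represent any regular source with vanishing equivocation rate and with a total correlation rate below one symbol per input vector, in every dimension. We also prove that convolutive mixtures of independent stationary sources, with entropy rates neither zero nor maximal, are identified by entropy minimization. Finally, we show that the formula fails for some weakly mixing sources, and over GF(4).
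\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{ndependent} Component Analysis (ICA) over a finite field looks for a linear representation of discrete data whose components are close to independent. The goal goes back to Barlow's factorial codes \cite{barlow}. A factorial representation can be modeled and compressed one component at a time, which matters when the data take values in a large alphabet such as $\mathrm{GF}(q)^d$.

Painsky, Rosset and Feder \cite{prf} studied transformations given by a $d\times d$ matrix that acts on each sample separately. They count implementation in linear time-invariant (LTI) systems among the attractions of linear methods, and they ask how flexible these methods are. Their answer is largely negative, since a matrix has too few entries to decompose a typical distribution. An LTI system, however, may have memory, and then it has infinitely many coefficients. Signals usually have memory as well. It is therefore natural to ask what the whole class of LTI systems can do.

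Entropy-based ICA criteria for this setting are built from one quantity, the entropy rate at the output of a filter. For matrices one can list all linear combinations and evaluate their entropies, as the greedy algorithm of \cite{prf} does. Filters form a continuum, and the output of a filter with infinitely many taps need not even be stationary. We show that its entropy rate nevertheless obeys a simple law. Throughout, the field has prime order. Our contributions are as follows.
\begin{itemize}
\item An exact formula that reduces the entropy rate of every causal filter, on every regular stationary source, to the entropy rates of finite impulse response (FIR) filters (Theorem~\ref{thm:main}). The source components may be dependent, and no condition is placed on the taps.
\item A proof that FIR filters suffice for square ICA of regular sources (Theorem~\ref{thm:fir}), and an identifiability theorem for convolutive mixtures of independent stationary sources whose entropy rates are neither zero nor maximal (Theorem~\ref{thm:id}).
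\item A characterization of the filters that serve as factorial codes for all regular sources at once, with an explicit example (Theorem~\ref{thm:universal}).
\item Counterexamples which show that regularity cannot be replaced by ergodicity or by weak mixing, and that the formula does not hold verbatim over $\mathrm{GF}(4)$ (Section~\ref{sec:necessity}).
\end{itemize}
These results are information-theoretic. We do not claim convergence rates or efficient decoding.

\section{Previous Work}

Yeredor \cite{yeredor} developed ICA over prime fields from the observation that mixing independent variables increases entropy. Gutch et al.\ \cite{gutch} studied separability and algorithms over general finite fields, and \cite{prf} treated sources that have no exact decomposition. These works concern instantaneous mixtures. Fantinato et al.\ \cite{fantinato} proposed a separation method for convolutive mixtures.

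A second line of work concerns linear codes. Csisz\'ar \cite{csiszar} showed by random selection that linear block codes can compress memoryless sources universally. Sukhavasi and Hassibi \cite{sh} showed that random time-invariant codes of infinite memory are reliable on memoryless channels. Such arguments describe a typical linear map and do not determine the behavior of a given one.

The work closest to ours in method comes from fractal geometry. Hochman \cite{hochman1,hochman2} related the dimension of real self-similar measures to the growth of entropy under convolution. Rapaport \cite{rapaport} used this to prove the exact overlaps conjecture on the line for algebraic contractions and arbitrary translations. Proofs of the full conjecture on the line appear in the recent preprints \cite{openai,kk}. Rapaport and Varj\'u \cite{rv} adapted Hochman's method to power series over fields of characteristic zero. In our language, all of these results have an i.i.d.\ input. Jordan and Rapaport \cite{jr} treated ergodic inputs on the real line, under an exponential separation condition.

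Our proof follows the outline of these works. Lemma~\ref{lem:tail} is the analogue of Hochman's statement that no entropy hides at finer scales, and Lemma~\ref{lem:rational} adapts the argument of \cite{rapaport}. Positive characteristic brings a different obstacle. Sums of independent copies of a variable do not spread out, but settle on an additive subgroup, which need not be closed under delay. We overcome this by summing \emph{delayed} copies (Lemma~\ref{lem:growth}), and we use regularity to make this device available for sources with memory. The obstacle is real: in contrast with \cite{jr}, our formula is false for general ergodic inputs.

\section{The Entropy Rate of a Linear Filter}

Let $q$ be a prime and $\F=\mathrm{GF}(q)$. Logarithms are to base $q$, so a uniform symbol has entropy $1$. Let $R=\F[[D]]$ be the ring of formal power series in the delay $D$, and let $\LL=\F((D))$ be its field of fractions. Unless stated otherwise, ranks, kernels, subspaces and dimensions are over $\LL$. Convergence in $R$ is coefficientwise, so $R$ is compact.

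\subsection{Problem Formulation}

A \emph{source} is a stationary process $X=(X_t)_{t\in\mathbb{Z}}$ with values in $\F^d$. We write $X_{[a,b)}=(X_a,\dots,X_{b-1})$, we write $X_{<t}$ for the past at time $t$, and we put
\[
X(D)=\sum_{t\ge0}X_tD^t,\qquad X_{[a,b)}(D)=\sum_{t=a}^{b-1}X_tD^{t-a}.
\]
The entropy rate of the source is $\Hb=H(X_0\mid X_{<0})$. For every source,
\begin{equation}\label{eq:excess}
e(n)\triangleq I(X_{[0,n)};X_{<0})=H(X_{[0,n)})-n\Hb=o(n).
\end{equation}
The source is \emph{regular} if its remote past says nothing about the present, that is,
\begin{equation}\label{eq:regular}
\lim_{n\to\infty}I(X_{[0,m)};X_{<-n})=0\quad\text{for every }m.
\end{equation}
Such sources are also called purely non-deterministic, or K-processes. They include i.i.d.\ and finitely dependent sources, irreducible aperiodic finite Markov chains, and functions of such chains.

A \emph{filter} is a matrix $F=\sum_{k\ge0}F_kD^k\in R^{r\times d}$. It starts from rest at time $0$, and its output is
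\[
Y(D)=FX(D),\qquad\text{that is,}\qquad Y_t=\sum_{k=0}^{t}F_kX_{t-k}.
\]
We identify $Y_{[0,n)}$ with $Y(D)$ modulo $D^n$, and likewise for other series. The filter is \emph{FIR} if its entries are polynomials. Our object of study is
\begin{equation}\label{eq:h}
h(F)=\lim_{n\to\infty}\frac1nH(Y_{[0,n)}).
\end{equation}

Let $M\subseteq\LL^d$ be a subspace of dimension $k$. A \emph{frame} for $M$ is a matrix $P\in\mathrm{GL}_d(R)$ whose first $k$ columns span $M$. Frames exist, because $R$ is a principal ideal domain and $R^d/(M\cap R^d)$ has no torsion. The last $d-k$ rows of $P^{-1}$ form a filter of full row rank with kernel $M$. A filter with no rows has entropy rate $0$.

\begin{lemma}\label{lem:basic}
For any source and any filter $F$, put $a_F(n)=H(Y_{[0,n)}\mid X_{<0})$.
\begin{enumerate}
\item[(a)] The limit (\ref{eq:h}) exists and equals $I(X_0;Y\mid X_{<0})$. Both $a_F(n+1)-a_F(n)$ and $a_F(n)/n$ are nondecreasing and converge to $h(F)$.
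\item[(b)] The rate $h(F)$ depends only on $\ker F$. Write $h(F)=\varphi(\ker F)$. If $M\subseteq M'$, then
$0\le\varphi(M)-\varphi(M')\le\dim M'-\dim M$.
\item[(c)] If filters $F^{(i)}$ converge to $F$, then $\liminf_i h(F^{(i)})\ge h(F)$.
\item[(d)] For every $n$ we have $h(F)\le\frac1nH\big(FX_{[0,n)}(D)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Subtracting $FX_0$ from $Y(D)$ and using stationarity gives $H(Y_{[0,n+1)}\mid X_{<1})=a_F(n)$. Hence
\[
a_F(n+1)-a_F(n)=I(X_0;Y_{[0,n+1)}\mid X_{<0}),
\]
which increases to $I(X_0;Y\mid X_{<0})$. Also $0\le H(Y_{[0,n)})-a_F(n)\le e(n)$. This proves (a).

Two filters with the same kernel are left multiples of each other over $\LL$. Their outputs therefore determine each other, and by (a) their rates agree. A filter with kernel $M$ is obtained by appending $\dim M'-\dim M$ rows to a filter with kernel $M'$. This proves (b).

For (c), note that $h(F)=\sup_n a_F(n)/n$ and that $a_F(n)$ depends only on $F$ modulo $D^n$. For (d), note that $Y_{[0,kn)}$ is a function of the $k$ identically distributed variables $FX_{[in,(i+1)n)}(D)$, $0\le i<k$.
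\end{proof}

In particular, $\varphi(\{0\})=\Hb$ and $\varphi(\LL^d)=0$.

\subsection{An Upper Bound and Its Tightness}

Let $L$ be any subspace. Applying Lemma~\ref{lem:basic}(b) twice gives
\begin{equation}\label{eq:upper}
h(F)\le\varphi(L\cap\ker F)\le\varphi(L)+\dim(FL).
\end{equation}
This corresponds to describing the input modulo $L$, and then spending a full symbol on each output dimension that remains unknown. The choices $L=\{0\}$ and $L=\LL^d$ give the obvious bounds $\Hb$ and $\rank F$.

Call a subspace \emph{rational} if it is spanned by vectors of polynomials. These are exactly the kernels of FIR filters, so there are countably many of them. Our main result states that one of them always attains equality in (\ref{eq:upper}).

\begin{theorem}\label{thm:main}
Let $q$ be prime and let $X$ be a regular source. For every filter $F$,
\begin{equation}\label{eq:main}
h(F)=\min_{L\ \mathrm{rational}}\big\{\varphi(L)+\dim(FL)\big\}
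=\min_{G\ \mathrm{FIR}}\left\{h(G)+\rank\begin{bmatrix}F\\G\end{bmatrix}-\rank G\right\}.
\end{equation}
\end{theorem}

The two minima agree term by term, with $L=\ker G$. The proof is given in the Appendix. For an FIR filter $G$, the quantity $h(G)$ is the usual entropy rate of a sliding-window function of the source, and the theorem does not evaluate it further. The content of the theorem is that an infinite tail of taps can only act through the rank term, which does not depend on the source.

\subsection{Illustrations}

Consider a nonzero filter $w$ with a single output. Write $w=f_1g_1+\dots+f_kg_k$, where the $g_i$ are FIR rows and the $f_i\in\LL$ are linearly independent over $\F(D)$. Let $G$ be the filter with rows $g_i$. A rational subspace is annihilated by $w$ exactly when it lies in $\ker G$. Hence, for a regular source,
\begin{equation}\label{eq:single}
h(w)=\min\{1,h(G)\}.
\end{equation}
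Thus a single output carries the joint entropy rate of $k$ FIR outputs, up to the capacity of one symbol per time step.

For example, take two independent symmetric binary Markov chains, each with flip probability $0.1$ and entropy rate $0.469$ bits. Their XOR has entropy rate $0.680$. The filter $(1,f)$ gives entropy rate $0.938$, the rate of the pair, for \emph{every} $f$ whose taps are not eventually periodic. If the flip probability is $0.2$, every such $f$ gives entropy rate exactly $1$.

Equation (\ref{eq:single}) also contains an exact overlaps theorem in characteristic $q$. If the $X_t$ are i.i.d.\ standard unit vectors, then the law of $wX(D)$ is the self-similar measure of the maps $y\mapsto Dy+w_j$, where $w_j$ are the entries of $w$. Its entropy dimension is $h(w)$, and $h(G)=\lim_n\frac1nH(wX_{[0,n)}(D))$ is its random walk entropy.

\section{Convolutive ICA over Prime Fields}

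Let $W$ be a nonsingular $d\times d$ filter with rows $w_1,\dots,w_d$. The counterpart of the objective in \cite{prf} is the total correlation rate
\[
C(W)=\sum_{j=1}^dh(w_j)-h(W)=\sum_{j=1}^dh(w_j)-\Hb .
\]
One might expect infinitely many free parameters to help in minimizing $C(W)$. They do not.

\begin{theorem}\label{thm:fir}
Let $q$ be prime and let $X$ be regular. For every nonsingular filter $W$ there is a nonsingular FIR filter $W'$ with $h(w_j')\le h(w_j)$ for all $j$. In particular, $C(W')\le C(W)$.
\end{theorem}

\begin{proof}
Each $w_j$ lies in a space $V_j$ that is spanned by FIR rows of entropy rate at most $h(w_j)$. Indeed, if $h(w_j)=1$ we take the standard unit rows. Otherwise we take the rows of the filter $G$ in (\ref{eq:single}). The determinant is multilinear and is not identically zero on $V_1\times\dots\times V_d$. It is therefore nonzero for some choice of one spanning row from each $V_j$.
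\end{proof}

We next turn to the generative model. Here the observation is $BS(D)$, where $S$ has independent components and $B$ is an unknown mixing filter. The following theorem extends the principle of \cite{yeredor} to this setting. It uses only Lemma~\ref{lem:growth} of the Appendix and does not need regularity. A related growth of entropy, for invariant measures on the circle, was established by Lindenstrauss, Meiri and Peres \cite{lmp}.

\begin{theorem}\label{thm:id}
Let $q$ be prime. Let the source $S$ consist of $d$ mutually independent stationary scalar processes, with entropy rates $\Hb_i\in(0,1)$. Let $B$ and $W$ be nonsingular $d\times d$ filters. Then $C(WB)=0$ if and only if $WB$ is the product of a permutation matrix and a diagonal filter.
\end{theorem}

\begin{proof}
Let $u$ be a row filter whose $i$th entry $u_i$ is nonzero. If this is its only nonzero entry, then $h(u)=\Hb_i$ by Lemma~\ref{lem:basic}(b). Suppose that also $u_k\ne0$ for some $k\ne i$. The contribution $Z$ of the sources other than the $i$th is independent of the $i$th source, and $H(Z_{[0,m)})\ge m\Hb_k-o(m)$. Since $\Hb_i<1$, Lemma~\ref{lem:growth} applies to the scalar filter $u_i$ acting on the $i$th source. It gives $h(u)>\Hb_i$.

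As $WB$ is nonsingular, there is a permutation $\sigma$ with $(WB)_{j\sigma(j)}\ne0$ for all $j$. Row $j$ has entropy rate at least $\Hb_{\sigma(j)}$, with equality exactly when it has no other nonzero entry. Summing over $j$ completes the proof.
\end{proof}

\section{Applications}

The application considered in \cite{prf} is large alphabet source coding, where the components are encoded separately. As recalled there, some binary sources have total correlation $\Theta(d)$ under every memoryless bijection, linear or not. We now allow memory and fewer outputs than inputs. Theorem~\ref{thm:main} then tells us exactly which filters work for all regular sources.

Call an $r\times d$ filter $F$, with $1\le r\le d$, \emph{totally irrational} if $\det(FU)\neq0$ for every $d\times r$ polynomial matrix $U$ of rank $r$.

\begin{theorem}\label{thm:universal}
Let $q$ be prime and $1\le r\le d$. An $r\times d$ filter $F$ satisfies $h(F)=\min\{r,\Hb\}$ for every regular source if and only if it is totally irrational. For such a filter and any regular source, the following hold.
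\begin{enumerate}
\item[(a)] If $\Hb\ge r$, then $H(Y_n\mid Y_{[0,n)})\to r$. That is, the outputs become uniform and independent, across components and across time.
\item[(b)] If $\Hb\le r$, then $H(X_{[0,n)}\mid Y_{[0,n)})=o(n)$. Moreover, $X(D)$ is almost surely determined by $Y$ and $X_{<0}$, and by $Y$ alone if the source is i.i.d.
\end{enumerate}
For every $r\le d$, the first $r$ rows of
\begin{equation}\label{eq:explicit}
\Phi=\big(f^{\,ij}\big)_{i,j=1}^d,\qquad f=\sum_{k\ge1}D^{k!},
\end{equation}
form a totally irrational filter.
\end{theorem}

\begin{proof}
If $F$ is totally irrational, then $\dim(FL)=\min\{r,\dim L\}$ for every rational $L$. If $\dim L\le r$, the corresponding term in (\ref{eq:main}) is at least $\Hb$, by Lemma~\ref{lem:basic}(b). Otherwise it is at least $r$. The subspaces $\{0\}$ and $\LL^d$ attain these values, so $h(F)=\min\{r,\Hb\}$.

Conversely, suppose that $\det(FU)=0$ for a polynomial matrix $U=\sum_kU_kD^k$ of rank $r$. Let $S$ be i.i.d.\ uniform on $\F^r$ and put $X_t=\sum_kU_kS_{t-k}$. This source is finitely dependent, hence regular. The difference $X(D)-US(D)$ takes finitely many values, so it does not affect entropy rates. Lemma~\ref{lem:basic}(b), applied to $S$, gives $\Hb=r$ and $h(F)\le\rank(FU)<r$.

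For (a), we have $H(Y_n\mid Y_{[0,n)})\ge a_F(n+1)-a_F(n)\to r$. For (b), the first claim restates $h(F)=\Hb$. By Lemma~\ref{lem:basic}(a), this equality also says that $H(X_0\mid Y,X_{<0})=0$. Subtracting $FX_0$ from $Y(D)$ and repeating recovers $X_1,X_2,\dots$ in turn. For an i.i.d.\ source the conditioning on $X_{<0}$ can be dropped.

It remains to consider (\ref{eq:explicit}). The series $f$ is transcendental over $\F(D)$, by Liouville's argument. Indeed, suppose that a nonzero polynomial $p$ over $\F[D]$ vanishes at $f$. Its value at the $k$th partial sum of $f$ has degree $O(k!)$ and is divisible by $D^{(k+1)!}$. That value is therefore zero for all large $k$, and $p$ has infinitely many roots, which is impossible.

We finish with an argument of Gabizon and Raz \cite{gr}. Let $F$ consist of the first $r$ rows of $\Phi$. Given $U$ of rank $r$ with entries $u_{jk}$, put $p_k(z)=\sum_ju_{jk}z^j$, so that $FU=(p_k(f^i))_{i,k=1}^r$. After column operations over $\F(D)$, the $p_k$ have degrees $n_1<\dots<n_r$ in $z$. By the rearrangement inequality, the diagonal term in the expansion of $\det(p_k(z^i))$ has strictly larger degree than every other term. This determinant is thus a nonzero polynomial in $z$, and it does not vanish at $f$.
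\end{proof}

Given a regular source with $\Hb>0$, keep the first $r=\lceil\Hb\rceil$ outputs of $\Phi$. They are lossless in the sense of (b), and
\[
\limsup_{n\to\infty}\frac1n\left(\sum_{t<n}\sum_{j\le r}H(Y_{t,j})-H(Y_{[0,n)})\right)\le\lceil\Hb\rceil-\Hb<1 .
\]
So treating all output symbols as independent costs less than one symbol per input vector, for every $d$. The only knowledge of the source that the encoder needs is $\lceil\Hb\rceil$. By Lemma~\ref{lem:basic}(c), the FIR truncations of this filter have entropy rates that converge to $\Hb$ as their length grows.

\section{On the Necessity of the Assumptions}\label{sec:necessity}

Many theorems of source coding hold for all ergodic sources, so it is natural to ask whether regularity is needed. The next result shows that even weak mixing is not enough.

\begin{theorem}\label{thm:counter}
For every prime $q$ there are a weakly mixing source on $\F^2$ with $\Hb=1$ and a totally irrational filter $F=(1,f)$ such that $h(F)\le3/4$. The same holds for an ergodic hidden Markov source of period two. In both cases (\ref{eq:main}) fails.
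\end{theorem}

\begin{proof}
Let $(B_t)$ be a stationary $\{0,1\}$-valued process with $\Pr(B_0=1)=1/2$ that is rigid, meaning that
\[
\liminf_{n\to\infty}\Pr(B_n\ne B_0)=0 .
\]
The alternating sequence with a random phase is one example. Weakly mixing examples also exist, since there are transformations that are both rigid and weakly mixing (see \cite{bjlr}). By Fano's inequality, $(B_t)$ has entropy rate $0$.

Let $X_t=B_tU_t$, where the $U_t$ are i.i.d.\ uniform on $\F^2$ and independent of $(B_t)$. Then $\Hb=1$, and $X$ is ergodic or weakly mixing whenever $(B_t)$ is. Choose positive integers $n_k$, $k\ge1$, with $n_{k+1}>2n_k$ and $\Pr(B_{n_k}\ne B_0)\le2^{-k-2}$. Put $f=\sum_kD^{n_k}$. The taps of $f$ are not eventually periodic, so $F=(1,f)$ is totally irrational and the right-hand side of (\ref{eq:main}) equals $1$.

On the other hand, $Y_t=0$ unless $B_t=1$ or $B_{t-n_k}=1$ for some $n_k\le t$. This event has probability at most $1/2+1/4$. Hence $H(Y_{[0,n)})\le H(B_{[0,n)})+3n/4$, and $h(F)\le3/4$.
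\end{proof}

The order of the field matters too. Over $\mathrm{GF}(4)$, let $X$ be i.i.d.\ uniform on the subset $\mathrm{GF}(2)^2$, and let $f$ have binary taps that are not eventually periodic. With logarithms to base $4$, formula (\ref{eq:main}) would give entropy rate $1$ for the filter $(1,f)$. The output is binary, however, so its rate is at most $1/2$. Theorem~\ref{thm:main} does apply over a field of prime power order once the source and the filter are written in coordinates over the prime subfield.

\section{Conclusion}

For regular sources over a prime field, the entropy rate of any causal LTI filter is given by the entropy rate of an FIR filter and a rank. This yields two answers to the question of flexibility raised in \cite{prf}. Among nonsingular square transformations, infinite memory offers nothing beyond finite memory. If the representation only has to be lossless on the source, then one fixed filter gives a nearly factorial code for every regular source.

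Two questions remain open. The first is whether (\ref{eq:main}) holds for all mixing sources, which lie between the regular and the weakly mixing ones. The second is whether some totally irrational filter admits an efficient decoder.

\appendix

This Appendix proves Theorem~\ref{thm:main}. Call a subspace $L$ \emph{unsaturated} if $\varphi(L')>\varphi(L)-1$ for every $L'\supset L$ with $\dim L'=\dim L+1$. Informally, no direction of the output is uniform given the others. We first show that such an output gains entropy from any independent perturbation of positive rate.

\begin{lemma}\label{lem:growth}
Let $X$ be any source. Let $F$ be an $r\times d$ filter of rank $r\ge1$ with unsaturated kernel, and put $h=h(F)$. For every $\delta>0$ there are $\eta>0$ and $m_0$ with the following property. If $m\ge m_0$ and $Z$ is a random element of $(R/D^mR)^r$ that is independent of $X$ and has $H(Z)\ge\delta m$, then
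\[
H\big((Y+Z)_{[0,m)}\big)\ge(h+\eta)m .
\]
\end{lemma}

\begin{proof}
Write $a=a_F$. For $Z$ independent of $X$, put
\[
\Delta(Z)=I\big(Z;(Y+Z)_{[0,m)}\mid X_{<0}\big)=H\big((Y+Z)_{[0,m)}\mid X_{<0}\big)-a(m).
\]

\emph{Step 1: sums and delays.} If $Z$, $Z'$ and $X$ are independent, then by data processing
\[
\Delta(Z+Z')-\Delta(Z')=I\big(Z;(Y+Z+Z')_{[0,m)}\mid X_{<0}\big)\le\Delta(Z).
\]
This is the inequality of Kaimanovich and Vershik \cite{kv}. Next, for $0\le j<m$, independence and stationarity give
\[
\Delta(D^jZ)\le I\big(Z;(Y+D^jZ)_{[0,m)}\mid X_{<j}\big)=I\big(Z;(Y+Z)_{[0,m-j)}\mid X_{<0}\big)\le\Delta(Z).
\]
Let $Z^{(i,j)}$ be independent copies of $Z$, independent of $X$. For integers $\ell\le m$ and $\rho$ to be chosen, the variable
\begin{equation}\label{eq:sum}
\Sigma=\sum_{j=0}^{\ell-1}\sum_{i=1}^{\rho}D^jZ^{(i,j)}\qquad\text{satisfies}\qquad\Delta(\Sigma)\le\ell\rho\,\Delta(Z).
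\end{equation}

\emph{Step 2: uniform noise along a line.} For $v\in R^r$ with $v(0)\ne0$, put
\[
b_v(\ell)=H\big((Y+Uv)_{[0,\ell)}\mid X_{<0}\big),
\]
where $U$ is uniform on $R/D^\ell R$ and independent of $X$. Choose $Q\in\mathrm{GL}_r(R)$ that maps $v$ to the first unit vector, and let $F_v$ consist of the last $r-1$ rows of $QF$. Multiplication by $Q$ shows that $b_v(\ell)=\ell+a_{F_v}(\ell)$. The kernel of $F_v$ contains $\ker F$ and has one more dimension. Hence $b_v(\ell)/\ell$ is nondecreasing, with limit $1+\varphi(\ker F_v)>h$.

The number $b_v(\ell)$ depends only on $v$ modulo $D^\ell$. The sets $\{v:b_v(\ell)>h\ell\}$ are therefore open. They increase with $\ell$ and cover the compact set $\{v:v(0)\ne0\}$, so one of them, with index $\ell_0$, is the whole set. There are finitely many residues modulo $D^{\ell_0}$. Thus, for some $\gamma>0$,
\begin{equation}\label{eq:line}
b_v(\ell)\ge(h+2\gamma)\ell\quad\text{for all such $v$ and all }\ell\ge\ell_0 .
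\end{equation}
Put $\beta=\delta/(2r)$, and fix $\ell\ge\ell_0$ with $a(\ell)\ge(h-\beta\gamma/2)\ell$.

\emph{Step 3: a single window.} For $0\le t\le m-\ell$, put
\[
J_t=H\big((Y+\Sigma)_{[t,t+\ell)}\mid(Y+\Sigma)_{[0,t)},X_{<0}\big).
\]
Conditioning on $\Sigma$ and $X_{<t}$ shows that $J_t\ge a(\ell)$. Call $t\in[0,m)$ \emph{active} if $H(Z_t\mid Z_{[0,t)})\ge\delta/2$. We claim that $\rho$ can be chosen, independently of $m$, $t$ and $Z$, so that
\begin{equation}\label{eq:active}
J_t\ge(h+\gamma)\ell\ge a(\ell)+\gamma\ell\quad\text{for every active }t\le m-\ell .
\end{equation}

Fix such a $t$, and generate each $Z^{(i,j)}$ as follows. Draw its first $t$ coefficients. Draw two conditionally independent completions $Z'$ and $Z''$. Then output $Z'+\xi_{ij}(Z''-Z')$, where $\xi_{ij}\in\{0,1\}$ is an independent fair bit. Let $v_{ij}$ be $D^{-t}(Z''-Z')$ modulo $D^\ell$. The $v_{ij}$ are i.i.d.

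Since $H(Z''_t\mid Z'_t)\ge\delta/2$, Fano's inequality gives $\Pr(v_{ij}(0)\ne0)\ge c$ for some $c=c(\delta,q,r)>0$. So there is a fixed $v$ with $v(0)\ne0$ and $\Pr(v_{ij}=v)\ge cq^{-r\ell}$. Given an integer $s$, let $\mathcal{E}$ be the event that for every $j$ at least $s$ indices $i$ have $v_{ij}=v$. Then $\Pr(\mathcal{E})\to1$ as $\rho\to\infty$, uniformly in $m$, $t$ and $Z$.

Now condition on $X_{<t}$ and on all the pairs $(Z',Z'')$. This determines $(Y+\Sigma)_{[0,t)}$ and whether $\mathcal{E}$ occurs. On $\mathcal{E}$, select for each $j$ the first $s$ indices $i$ with $v_{ij}=v$, and condition also on all the bits that were not selected. The window $(Y+\Sigma)_{[t,t+\ell)}$ is then a known vector plus
\[
FX_{[t,t+\ell)}(D)+\tilde Uv\pmod{D^\ell}.
\]
Here $\tilde U$ is independent of $X$, and its $\ell$ coefficients are independent sums of $s$ fair bits, reduced modulo $q$. By stationarity,
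\[
J_t\ge\Pr(\mathcal{E})\,H\big((Y+\tilde Uv)_{[0,\ell)}\mid X_{<0}\big).
\]
Because $q$ is prime, the element $1$ generates $\F$ additively, and the law of $\tilde U$ tends to the uniform law as $s\to\infty$. The last entropy therefore tends to $b_v(\ell)$, uniformly over the finitely many residues $v$. Choosing first $s$ and then $\rho$ large, we obtain (\ref{eq:active}) from (\ref{eq:line}).

\emph{Step 4: summing over windows.} By the chain rule, at least $\beta m$ times are active. Some residue class modulo $\ell$ thus contains at least $(\beta m-\ell)/\ell$ active times $t\le m-\ell$. The windows that start in this class are disjoint, and there are at least $m/\ell-2$ of them. Hence
\[
H\big((Y+\Sigma)_{[0,m)}\mid X_{<0}\big)\ge\Big(\frac m\ell-2\Big)a(\ell)+\gamma(\beta m-\ell)\ge\Big(h+\frac{\beta\gamma}2\Big)m-O(1).
\]
Since $a(m)\le hm$, inequality (\ref{eq:sum}) gives $\Delta(Z)\ge\beta\gamma m/(2\ell\rho)-O(1)$, where the constant does not depend on $Z$. Finally,
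\[
H\big((Y+Z)_{[0,m)}\big)\ge a(m)+\Delta(Z)\qquad\text{and}\qquad a(m)=hm-o(m).
\]
The lemma follows with $\eta=\beta\gamma/(4\ell\rho)$.
\end{proof}

Suppose that the input is switched off at time $n$. The filter continues to produce output. The next lemma shows that this tail carries almost no new entropy. It is the only place where condition (\ref{eq:regular}) is used.

\begin{lemma}\label{lem:tail}
Let $X$ be regular, and let $F$ and $h$ be as in Lemma~\ref{lem:growth}. For every fixed integer $K\ge2$,
\[
H\big(FX_{[0,n)}(D)\bmod D^{Kn}\big)=hn+o(n).
\]
\end{lemma}

\begin{proof}
Put $N=Kn$ and $Z=FX_{[0,n)}(D)$. The block $Z_{[0,n)}$ equals $Y_{[0,n)}$ and has entropy $hn+o(n)$. If the lemma fails, then for some $\delta>0$ and infinitely many $n$,
\begin{equation}\label{eq:contra}
H(Z_{[n,N)}\mid Z_{[0,n)})\ge3\delta(N-n).
\end{equation}
From now on we consider only such $n$. Take $\eta$ and $m_0$ from Lemma~\ref{lem:growth}, and put $\varepsilon=\delta\eta/(4r)$. By Lemma~\ref{lem:basic}(a) and (\ref{eq:excess}), we can fix $m\ge m_0$ with
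\[
a_F(m)\ge(h-\varepsilon)m\qquad\text{and}\qquad e(m)\le\varepsilon m .
\]
Let $k=\lfloor(N-n)/m\rfloor$, and let $t$ range over $n,n+m,\dots,n+(k-1)m$. Define
\[
A_t=Z_{[0,t)},\qquad V_t=Z_{[t,t+m)},\qquad T_t=FX_{[t,t+m)}(D)\bmod D^m .
\]

The pair $(A_t,X_{[n,t)})$ determines $Y_{[0,t)}$. Given this pair, $Y_{[t,t+m)}$ equals $V_t+T_t$ plus a known vector. Therefore
\begin{align}
H(Y_{[t,t+m)}\mid Y_{[0,t)})&\ge H(V_t+T_t\mid A_t,X_{[n,t)})\nonumber\\
&\ge H(V_t+T_t\mid A_t)-I(V_t;X_{[n,t)}\mid A_t)-I(T_t;X_{[n,t)}\mid A_t,V_t).\label{eq:window}
\end{align}
The last mutual information is at most $I(X_{[t,t+m)};X_{<t})=e(m)\le\varepsilon m$. For the other one, the chain rule gives
\[
\sum_tI(V_t;X_{[n,t)}\mid A_t)\le\sum_tI(V_t;X_{[n,N)}\mid A_t)\le I(Z;X_{[n,N)})\le e(N-n)=o(n).
\]

It remains to bound $H(V_t+T_t\mid A_t)$. The variable $T_t$ has the law of $Y_{[0,m)}$. Let $\tilde T$ have this law and be independent of $X$. By regularity,
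\[
I(T_t;A_t,V_t)\le I(X_{[t,t+m)};X_{<n})\to0\quad\text{as }t-n\to\infty,
\]
uniformly in $n$. By Pinsker's inequality, the laws of $(A_t,V_t,T_t)$ and $(A_t,V_t,\tilde T)$ then become close in total variation. So do the conditional laws of $V_t+T_t$ and $V_t+\tilde T$ given $A_t$, on average over $A_t$. These laws live on a fixed finite set, where entropy is bounded and uniformly continuous. Consequently,
\[
\sum_tH(V_t+T_t\mid A_t)=\sum_tH(V_t+\tilde T\mid A_t)+o(n).
\]

Let $p_t$ be the probability that $A_t$ takes a value $\alpha$ with $H(V_t\mid A_t=\alpha)\ge\delta m$. For these values, Lemma~\ref{lem:growth} gives $H(V_t+\tilde T\mid A_t=\alpha)\ge(h+\eta)m$. For all other values this entropy is at least $H(\tilde T)\ge(h-\varepsilon)m$. By (\ref{eq:contra}), for large $n$,
\[
2\delta km\le3\delta(N-n)-rm\le\sum_tH(V_t\mid A_t)\le\delta km+rm\sum_tp_t ,
\]
so $\sum_tp_t\ge\delta k/r$. Summing (\ref{eq:window}) over $t$ now yields
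\[
H(Y_{[0,N)})-H(Y_{[0,n)})\ge km\Big(h+\frac{\delta\eta}r-2\varepsilon\Big)-o(n)=(N-n)(h+2\varepsilon)-o(n).
\]
By (\ref{eq:h}), the left-hand side is $(N-n)h+o(n)$. This is a contradiction.
\end{proof}

We now turn this entropy statement into an algebraic one, following the approach of \cite{rapaport}.

\begin{lemma}\label{lem:rational}
Let $X$ be regular. Suppose that $L$ is unsaturated, and that $\varphi(L')>\varphi(L)$ for every proper subspace $L'$ of $L$. Then $L$ is rational.
\end{lemma}

\begin{proof}
Let $k=\dim L$. We may assume that $k<d$. Take a frame $P$ for $L$, and let $F$ consist of the last $d-k$ rows of $P^{-1}$. Define
\[
\mathcal{A}_n=\big\{u\in\F[D]^d:\ \deg u<n,\ \ Fu\equiv0\bmod D^{(d+1)n}\big\}.
\]
Let $L_n$ be the span of $\mathcal{A}_n$. It is a rational subspace, of dimension $k_n$ say. Take a frame $P_n$ for $L_n$. Let $B_n$ consist of its first $k_n$ columns, and let $G_n$ consist of the last $d-k_n$ rows of $P_n^{-1}$.

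\emph{Step 1: entropy of $L_n$.} If two inputs of degree less than $n$ have the same image under $F$ modulo $D^{(d+1)n}$, then their difference lies in $\mathcal{A}_n$, and they have the same image under $G_n$. By Lemma~\ref{lem:basic}(d) and Lemma~\ref{lem:tail},
\begin{equation}\label{eq:Ln}
\varphi(L_n)\le\frac1nH\big(G_nX_{[0,n)}(D)\big)\le\frac1nH\big(FX_{[0,n)}(D)\bmod D^{(d+1)n}\big)=\varphi(L)+o(1).
\end{equation}

\emph{Step 2: $L_n$ nearly lies in $L$.} We claim that
\begin{equation}\label{eq:near}
FB_n\equiv0\pmod{D^n}.
\end{equation}
This is trivial if $k_n=0$. Otherwise, let $U$ be a matrix whose columns are $k_n$ independent elements of $\mathcal{A}_n$. Then $U=B_nT$ for a square matrix $T$ over $R$. Some maximal minor of $U$ is a nonzero polynomial of degree less than $dn$, and $\det T$ divides it in $R$. So $\det T$ is not divisible by $D^{dn}$. As $(\det T)FB_n=FU\adj(T)$ is divisible by $D^{(d+1)n}$, the claim follows.

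\emph{Step 3: $k_n=k$ for all large $n$.} Suppose that $k_n=k'$ for infinitely many $n$. The group $\mathrm{GL}_d(R)$ is compact, so along a subsequence of these $n$ we have $P_n\to P'$ and $P_n^{-1}\to P'^{-1}$. Let $L'$ be the span of the first $k'$ columns of $P'$. By (\ref{eq:near}), $L'\subseteq L$. By (\ref{eq:Ln}) and Lemma~\ref{lem:basic}(c), $\varphi(L')\le\varphi(L)$. The hypothesis forces $L'=L$, so $k'=k$.

\emph{Step 4: $L_n$ is eventually constant.} Let $n$ be large, and suppose that some $u\in\mathcal{A}_{n+1}$ lies outside $L_n$. Together with $k$ independent elements of $\mathcal{A}_n$, it forms a $d\times(k+1)$ matrix $U$ of rank $k+1$. The entries of $U$ have degree at most $n$, and $FU\equiv0$ modulo $D^{(d+1)n}$. Every maximal minor of $P^{-1}U$ uses a row of $FU$, so it is divisible by $D^{(d+1)n}$. By the Cauchy--Binet formula, the same holds for the maximal minors of $U$. These are polynomials of degree at most $dn$, so they all vanish, which contradicts $\rank U=k+1$. Hence $L_{n+1}\subseteq L_n$, and equality holds by Step 3.

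Let $L_*$ be the eventual value of $L_n$. For all large $n$, any $x\in L_*\cap R^d$ is a combination of the columns of $B_n$ with coefficients in $R$. So $Fx=0$ by (\ref{eq:near}). Thus $L_*\subseteq L$, and the dimensions agree. It follows that $L=L_*$ is rational.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an arbitrary subspace $L$, put $\Psi(L)=\varphi(L)+\dim(FL)$. By (\ref{eq:upper}) we have $\Psi(L)\ge h(F)$, with equality at $L=\ker F$. It suffices to find a rational minimizer of $\Psi$.

On minimizers, $\varphi(L)=h(F)-\dim(FL)$ takes finitely many values. Among the minimizers with the smallest value of $\varphi$, choose $L$ of the smallest dimension.

Suppose that $L'\supset L$ has one more dimension and $\varphi(L')\le\varphi(L)-1$. Then $\Psi(L')\le\Psi(L)$, so $L'$ is a minimizer with a smaller value of $\varphi$. This is impossible, so $L$ is unsaturated.

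Suppose next that $L'$ is a proper subspace of $L$ with $\varphi(L')\le\varphi(L)$. Then $\Psi(L')\le\Psi(L)$, so $L'$ is a minimizer with no larger value of $\varphi$ and with smaller dimension. This is also impossible.

Hence $L$ satisfies both hypotheses of Lemma~\ref{lem:rational}, and it is rational.
\end{proof}

\begin{thebibliography}{99}

\bibitem{barlow}
H.~Barlow, T.~Kaushal, and G.~Mitchison, ``Finding minimum entropy codes,'' \emph{Neural Computation}, vol.~1, no.~3, pp. 412--423, 1989.

\bibitem{prf}
A.~Painsky, S.~Rosset, and M.~Feder, ``Linear independent component analysis over finite fields: Algorithms and bounds,'' arXiv:1809.05815, 2018.

\bibitem{yeredor}
A.~Yeredor, ``Independent component analysis over Galois fields of prime order,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp. 5342--5359, 2011.

\bibitem{gutch}
H.~W. Gutch, P.~Gruber, A.~Yeredor, and F.~J. Theis, ``ICA over finite fields: Separability and algorithms,'' \emph{Signal Processing}, vol.~92, no.~8, pp. 1796--1808, 2012.

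\bibitem{fantinato}
D.~G. Fantinato \emph{et al.}, ``Blind separation of convolutive mixtures over Galois fields,'' in \emph{IEEE Int. Workshop on Machine Learning for Signal Processing}, 2013.

\bibitem{csiszar}
I.~Csisz\'ar, ``Linear codes for sources and source networks: Error exponents, universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~4, pp. 585--592, 1982.

\bibitem{sh}
R.~T. Sukhavasi and B.~Hassibi, ``Linear error correcting codes with anytime reliability,'' arXiv:1102.3526, 2011.

\bibitem{hochman1}
M.~Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy,'' \emph{Annals of Mathematics}, vol.~180, no.~2, pp. 773--822, 2014.

\bibitem{hochman2}
M.~Hochman, ``On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb{R}^d$,'' arXiv:1503.09043, 2015.

\bibitem{rapaport}
A.~Rapaport, ``Proof of the exact overlaps conjecture for systems with algebraic contractions,'' arXiv:2001.01332, 2020.

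\bibitem{openai}
OpenAI, ``The entropy-rate dimension formula for self-similar measures on the line,'' preprint, github.com/openai/math, 2026.

\bibitem{kk}
S.~Kittle and C.~Kogler, ``The exact overlaps conjecture for self-similar measures on the real line,'' arXiv:2610.10511, 2026.

\bibitem{rv}
A.~Rapaport and P.~P. Varj\'u, ``Self-similar measures associated to a homogeneous system of three maps,'' arXiv:2010.01022, 2020.

\bibitem{jr}
T.~Jordan and A.~Rapaport, ``Dimension of ergodic measures projected onto self-similar sets with overlaps,'' \emph{Proc. London Math. Soc.}, vol.~122, no.~2, pp. 191--206, 2021.

\bibitem{lmp}
E.~Lindenstrauss, D.~Meiri, and Y.~Peres, ``Entropy of convolutions on the circle,'' \emph{Annals of Mathematics}, vol.~149, no.~3, pp. 871--904, 1999.

\bibitem{gr}
A.~Gabizon and R.~Raz, ``Deterministic extractors for affine sources over large fields,'' \emph{Combinatorica}, vol.~28, no.~4, pp. 415--440, 2008.

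\bibitem{bjlr}
V.~Bergelson, A.~del Junco, M.~Lema\'nczyk, and J.~Rosenblatt, ``Rigidity and non-recurrence along sequences,'' \emph{Ergodic Theory and Dynamical Systems}, vol.~34, no.~5, pp. 1464--1502, 2014.

\bibitem{kv}
V.~A. Kaimanovich and A.~M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Annals of Probability}, vol.~11, no.~3, pp. 457--490, 1983.

\end{thebibliography}

\end{document}
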